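# The First Stage of Any Markov Equilibrium Is PPAD-Hard to Find

Claude

*Autonomous unpublished manuscript*

## Abstract

Stationary equilibria of general-sum Markov games are hard to compute, and the usual remedy is to let policies depend on time. In this paper, we show that if incentives must hold at every stage, then even *starting* to play is hard. It is PPAD-hard to name, for each state, a likely first action of some approximate Markov equilibrium. The equilibrium may be cyclic of any length, aperiodic, or uncomputable, and its later stages never have to be produced. The result holds in two-player deterministic turn-taking games, for every fixed rational discount factor, at an accuracy within a constant factor of that of myopic play. Behind it is a general theorem about dynamics: it is PPAD-hard to find any point at distance less than 1/2 from the global attractor of a Lipschitz map of the unit cube. As a consequence, PPAD is exactly the class of search problems solvable by self-stabilizing noisy dynamics. We also determine how long deterministic cyclic equilibria can have to be, answering two questions of Zinkevich, Greenwald and Littman.

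## 1 Introduction

Value iteration solves Markov decision processes and zero-sum Markov games (Shapley, 1953), but in general-sum games it need not find a stationary equilibrium. Zinkevich, Greenwald and Littman (2005) responded by changing the goal. Their *cyclic equilibria* follow a clock through a sequence of stationary policies, and no player wants to deviate at any stage. Value iteration found such cycles in almost all of their experiments. They asked how many iterations it needs and how long the cycles are.

Later work made the case for a clock look stronger. Stationary equilibria are PPAD-hard even in turn-taking games (Daskalakis et al., 2023; Jin et al., 2023; Hansen & Nie, 2025) and in single-controller games (Farina et al., 2026). Nonstationary correlated equilibria, on the other hand, are generally regarded as easy, because of backward induction (Kearns et al., 2000; Daskalakis et al., 2023). However, backward induction protects incentives only up to the horizon at which it was started. That leaves open whether one can efficiently begin a course of play that never has to be abandoned.

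Our main result is that one cannot, unless PPAD is tractable. We construct games in which *every single stage of every approximate Markov equilibrium* reveals a solution to a given PPAD problem. No assumption is made about how the equilibrium is represented.

The closest earlier result that we know for a relaxation of fixed points is due to Anagnostides et al. (2026). They prove that it is PPAD-hard to list a "fixed set" of polynomial size for a Lipschitz map, at inverse-polynomial accuracy. Their reduction, like those for stationary equilibria, is handed a complete object whose defining conditions can be checked. Ours is handed one stage of an infinite sequence. That stage comes with no certificate, need not lie on any cycle, and is known only to constant accuracy.

Section 2 states the result. Section 3 describes the tool behind it, a search procedure that is self-stabilizing in the sense of Dijkstra (1974) and that cannot stall without revealing a solution. Section 4 returns to value iteration. The deterministic equilibria that it produces turn out to be harder still: their cycles can be exponentially long, and their first stage is PSPACE-hard to find. Proofs are in the appendices.

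## 2 A Hardness Result for Openings

### 2.1 Preliminary Definitions

Throughout, $\gamma\in(0,1)$ is a fixed rational discount factor, and
$$\epsilon_\gamma=\frac{\gamma}{1000(1-\gamma)}.$$

**Definition 1** *A **binary game** has two players and a finite set of states $S$. Each state has an owner, who chooses between at most two actions. Action $a$ in state $s$ pays a rational reward $R_i(s,a)\in[0,1]$ to each player $i$ and leads to the state $T(s,a)$.*

These are the deterministic turn-taking games of Zinkevich et al., with two actions and any number of states. A **Markov policy** is an arbitrary sequence $\pi=(\pi_0,\pi_1,\ldots)$, where $\pi_t(s)$ is a distribution over the actions in $s$. It is **cyclic** of length $k$ if $\pi_{t+k}=\pi_t$ for all $t$, and **stationary** if $k=1$. Its values are the unique bounded solution of
$$V_i^t(s)=\sum_a\pi_t(s)(a)\,Q_i^t(s,a),\qquad Q_i^t(s,a)=R_i(s,a)+\gamma V_i^{t+1}(T(s,a)).$$

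**Definition 2** *A Markov policy $\pi$ is **$\epsilon$-stable at time $t$** if, for every state $s$ with owner $i$,*
$$V_i^t(s)\ \ge\ \max_a Q_i^t(s,a)-\epsilon. \tag{1}$$
*It is an **$\epsilon$-equilibrium** if it is $\epsilon$-stable at all times. An **opening** of $\pi$ is a choice of one action $\sigma(s)$ in each state such that $\pi_0(s)(\sigma(s))>1/10$.*

For cyclic policies, Equation 1 is the defining inequality of a cyclic correlated equilibrium, with slack $\epsilon$. It rules out only one-step deviations, so our lower bounds also apply to subgame-perfect $\epsilon$-equilibria. Choosing a most likely action in each state always gives an opening.

We reduce from **Pure-Circuit**. An instance has $n$ nodes, each of which is the output of exactly one gate. Each gate involves three distinct nodes, and cycles are allowed. A solution assigns $0$, $1$ or $\bot$ to each node so that:

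1. A **NOR** gate outputs $1$ if both inputs are $0$, and outputs $0$ if either input is $1$.
2. A **PURIFY** gate, which has one input and two outputs, has at least one output in $\{0,1\}$. If its input is in $\{0,1\}$, both outputs equal the input.

**Fact 1** (Deligkas et al., 2022, Theorem 2.1) *Every Pure-Circuit instance has a solution, and finding one is PPAD-complete.*

### 2.2 A Negative Result for All Markov Equilibria

**Theorem 1** *Given a Pure-Circuit instance $I$, one can construct in polynomial time a binary game and an integer $H$, written in binary, with the following property. If a Markov policy is $\epsilon_\gamma$-stable at times $0,\ldots,H$, then a solution of $I$ can be computed in polynomial time from any of its openings.*

*In particular, it is PPAD-hard to find an opening of some $\epsilon_\gamma$-equilibrium of a binary game.*

The theorem is tight in two respects. First, finding a stationary $\epsilon$-equilibrium is in PPAD (Deng et al., 2023), so openings are exactly as hard as stationary equilibria. Second, maximizing the immediate reward is a $\frac{\gamma}{1-\gamma}$-equilibrium. Thus $\epsilon_\gamma$ is optimal up to an absolute constant, for every $\gamma$.

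Because only one stage is needed, the theorem also applies to planners that never write down a complete policy.

**Corollary 1** *Suppose that an algorithm, on every binary game, emits $\pi_0,\pi_1,\ldots$ in polynomial time per stage, and that this sequence is $\epsilon_\gamma$-stable from some polynomially bounded time onward. Then every problem in PPAD can be solved in polynomial time.*

Reacting to recent play, as tit-for-tat does, gives no escape either. A policy has **recall $K$** if it depends on the time, the current state, and the previous $K$ states and actions. It is an $\epsilon$-equilibrium if Equation 1 holds after every history.

**Corollary 2** *Given a binary game and $K$ in unary, it is PPAD-hard to find an opening of some $\gamma^K\epsilon_\gamma$-equilibrium with recall $K$.*

For exact equilibria, we can even drop all conditions off the path of play. Call a Markov policy a **Nash equilibrium** if neither player can raise her expected payoff at time $0$, when the initial state is uniformly random.

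**Corollary 3** *In two-player turn-taking games with two actions and random transitions, it is PPAD-hard to find an opening of some exact Markov Nash equilibrium.*

In these games, $O(\log(1/\epsilon))$ rounds of backward induction give an $\epsilon$-Nash equilibrium. So it is easy to come exponentially close to equilibrium in payoff, but hard to say which first actions an actual equilibrium favors.

## 3 A New Tool: Self-Stabilizing Search

Read backward in time, an equilibrium is a noisy run of a dynamical system in which players compare pairs of continuation values. Its first stage is the *end* of an arbitrarily long run that began in an unknown state. We need a system in which every such run ends at a solution.

**Definition 3** *A **comparison network** has nodes arranged in layers $0,\ldots,D-1$, where $D$ is even. Each node $g$ has a threshold $\theta_g\in[-1,1]$ and two sources $g^1,g^0$ in the preceding layer modulo $D$. For a vector $x$ of values in $[0,1]$, one per node, let $\Delta_g(x)=x_{g^1}-x_{g^0}-\theta_g$. A pair of such vectors $x\to x'$ is a **step** if, for all $g$,*
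$$\Delta_g(x)\ge0.16\ \Rightarrow\ x'_g\ge0.9,\qquad \Delta_g(x)\le-0.16\ \Rightarrow\ x'_g\le0.1. \tag{2}$$
*A **trajectory** is a sequence of consecutive steps.*

**Lemma 1** *Given a Pure-Circuit instance $I$, one can construct in polynomial time a comparison network and an integer $H_0$ with the following property. If a trajectory has at least $H_0$ steps and ends in a $0/1$ vector, then a solution of $I$ can be computed from that vector in polynomial time.*

There is enough time for exhaustive search, but exhaustive search alone cannot work. By Brouwer's theorem, every network has a constant trajectory, on which any clock or restart mechanism is stalled. Nor is it enough that trajectories converge to solutions. A trajectory can linger at an unstable fixed point and leave it shortly before we look.

Our approach is to let a *failure* to solve $I$ drive the search. Let $B=4^n$ and $M=64B$. An integer $z<B$ names an assignment through its base-4 digits, with $2$ and $3$ read as $\bot$. Call $z$ **good** if $z<B$ and it names a solution. Each node $v$ of $I$ gets a **counter** $c_v$ and two **searchers** $z_{v,0},z_{v,1}$, all with values in $\{0,\ldots,M-1\}$.

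**Algorithm 1: Update** (all registers change simultaneously)

1. Move each $c_v$ up or down by one, clipping to $[0,M-1]$. The direction is up exactly when:
   - $v$ is the output of a NOR gate with inputs $u,u'$, and $c_u,c_{u'}<M/2$; or
   - $v$ is the first output of a PURIFY gate with input $u$, and $c_u\ge M/4$; or
   - $v$ is the second output of a PURIFY gate with input $u$, and $c_u\ge 3M/4$.
2. If $c_v\bmod 4B\in\{2Bj,\,2Bj+1\}$, reset $z_{v,j}$ to $0$. Otherwise, keep $z_{v,j}$ if it is good, and replace it by $\min(z_{v,j}+1,M-1)$ if it is not.

**Algorithm 2: Decode**

1. Let $\alpha(v)$ be $0$ if $c_v=0$, $1$ if $c_v=M-1$, and $\bot$ otherwise. If $\alpha$ solves $I$, return it.
2. Otherwise, return the assignment named by a good searcher.

Counters move slowly compared with their range. So if $\alpha$ violates a gate, some counter has been moving steadily for a long time. Its motion has cleanly reset one of its searchers and then let that searcher run to a solution. Either the counters hold an answer or a searcher does. Appendix A shows that this argument survives the freedom allowed by Equation 2.

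The lemma is not specific to games. Let $F$ be a continuous map of $[0,1]^d$ into itself, with distances measured in the maximum norm. A **noisy orbit** is a sequence with $\|x^{t+1}-F(x^t)\|\le1/10$. The **global attractor** of $F$ is $\bigcap_tF^t([0,1]^d)$. It contains every periodic point and every limit point of every orbit.

**Theorem 2** *Given a Pure-Circuit instance $I$, one can construct in polynomial time a 7-Lipschitz piecewise-linear map $F$ and an integer $H_0$ with the following property. For every noisy orbit $x^0,\ldots,x^{H_0}$, a solution of $I$ can be computed in polynomial time from any rational $y$ with $\|y-F(x^{H_0})\|<1/2$.*

*In particular, it is PPAD-hard to find a point at distance less than $1/2$ from the global attractor.*

The constant $1/2$ is optimal, since the center of the cube is within $1/2$ of every point.

**Corollary 4** *A total NP search problem is in PPAD if and only if the following holds. From each instance one can construct, in polynomial time, a self-map of a cube and a polynomial-time decoder, such that every infinite rational noisy orbit eventually consists of points that decode to solutions. Here the map is given by a circuit of rational affine, $\max$ and $\min$ operations.*

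Related questions have been studied for other targets. Papadimitriou and Vishnoi (2016) prove PSPACE-completeness for finding cycles of planar systems without fixed points. In Theorem 2, fixed points are valid answers, and so are transient points of the attractor. Biggar et al. (2026) study dynamics that converge to Nash equilibria. Our dynamics use an auxiliary state space, and they display a solution after a bounded time whether or not they converge.

## 4 Value Iteration and Deterministic Cycles

In a turn-taking game, value iteration picks a best action for the owner of each state. If ties are broken without randomizing, the policies it returns are deterministic. Such equilibria lack the fixed points that keep Theorem 1 inside PPAD.

**Theorem 3** *For deterministic $\epsilon_\gamma$-equilibria of binary games:*

1. *Every game has a cyclic one of length $2^{O(|S|)}$, whose first stage can be computed in polynomial space.*
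2. *For every $p$, there is a game with $O(p)$ states in which the length of every cyclic one is a multiple of $2^p$.*
3. *It is PSPACE-hard to find the first stage of one, cyclic or not.*

The GetCycle algorithm of Zinkevich et al. returns a cycle shorter than its number of iterations. By Part 2, with deterministic tie-breaking it can need $2^{\Omega(|S|)}$ iterations from every initial value function. Conversely, start from $V^0=0$. Two of the first $2^{O(|S|)}$ iterates must be close, and their Fact 2 then gives an approximate cyclic equilibrium. For such selection rules, the worst-case answer to both of their questions is therefore $2^{\Theta(|S|)}$. For arbitrary efficiently computable rules, Corollary 1 excludes a polynomial bound unless PPAD is tractable.

## 5 Conclusion

In this paper, we showed that a clock does not make equilibrium in Markov games any easier to enter. One stage of an arbitrary time-dependent equilibrium can carry all the difficulty of a stationary one. The reason is general: being near the attractor of a continuous map is as hard as being at a fixed point. Backward induction is efficient because its guarantee expires.

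Our results do not cover policies with unbounded recall, or policies driven by a random public signal. It is also open whether openings remain hard when the accuracy is fixed and the recall may be any finite number.

## A Proof of Lemma 1

We first implement Algorithm 1 with three-valued gates, and then turn the gates into a network.

A **ternary circuit** is an acyclic circuit whose wires carry $0$, $1$ or $\bot$. Its gates are the constants $0$ and $1$, PURIFY, and DIFF. The gate $\mathrm{DIFF}(u,v)$ must output $1$ if $u=1$ and $v=0$, and must output $0$ if $u=0$ or $v=1$. An **execution** is any assignment to the wires that obeys all the gates. Where no rule applies, a gate's output is arbitrary. Every statement below about a circuit holds for all of its executions.

Define $\neg v=\mathrm{DIFF}(1,v)$, $u\wedge v=\mathrm{DIFF}(u,\neg v)$, and $u\vee v=\neg(\neg u\wedge\neg v)$. These act as usual on Boolean values. In addition, a single $0$ forces $\wedge$ to $0$, and a single $1$ forces $\vee$ to $1$.

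A word $w'$ **refines** $w$ if it agrees with $w$ wherever $w$ is Boolean. A Boolean refinement is a **completion**.

Consider a complete binary tree of PURIFY gates rooted at a wire. By induction on the levels, at most one leaf is $\bot$, and all leaves equal the root if the root is Boolean. We call the leaves **samples** of the wire. The next lemma uses the sampling method of Deligkas et al. (2022); see also Ikenmeyer et al. (2019).

**Lemma 2** *Given a Boolean circuit for a function $f$, one can construct in polynomial time a ternary circuit with the following property. If the input has at most three $\bot$'s, and an output bit of $f$ has the same value on all completions of the input, then the circuit outputs that value for that bit.*

**Proof:** Take seven samples of every input bit, forming seven words, and run a copy of the circuit for $f$ on each. At most three of the words contain $\bot$, so at least four are completions of the input. For each output bit, take the OR, over all sets of four copies, of the AND of their values. This is $1$ if four copies give $1$, and it is $0$ if four copies give $0$. ■

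We store registers in Gray code with at most one undetermined bit, a representation used by Tsuiki (2002) and Friedrichs et al. (2018). Write $M=2^m$. The code $G_m(c)$ is the $m$-bit expansion of $c\oplus\lfloor c/2\rfloor$, most significant bit first. Call a word **legal** if it is Boolean, or has the form $q\bot$ or $q\bot10\cdots0$, with $q$ Boolean and zero or more trailing $0$'s. Two properties of the code are needed:

- **(G1)** The first $m-r$ bits of $G_m(c)$ are $G_{m-r}(\lfloor c/2^r\rfloor)$.
- **(G2)** The pairs $\{G_m(c),G_m(c+1)\}$ are exactly the sets of completions of the non-Boolean legal words.

The first is immediate. For the second, note that the expansions of $c$ and $c+1$ consist of a common prefix followed by $01\cdots1$ and by $10\cdots0$, respectively.

Let $\mathrm{pos}(w)$ be the set of integers whose codes complete $w$. Call a set **tight** if it is contained in $\{c,c+1\}$ for some $c$. If $w$ is legal, then $\mathrm{pos}(w)$ is tight and every refinement of $w$ is legal.

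A trajectory can begin with arbitrary garbage in its registers. The next lemma removes the garbage without disturbing valid contents.

**Lemma 3** *There is a ternary circuit of size $O(m^2)$ on $m$-letter words whose output is always legal. If a prefix of the input is legal, then the corresponding prefix of the output refines it.*

**Proof:** The circuit has stages $j=1,\ldots,m$. Stage $j$ takes three samples $s_1,s_2,s_3$ of the current letter $w_j$ and computes
$$\phi=(s_1\vee s_2\vee s_3)\wedge\neg(s_1\wedge s_2\wedge s_3).$$
It then makes the following replacements, wherever the indicated letters exist:
$$w_j\leftarrow(s_1\wedge s_2)\vee(s_1\wedge s_3)\vee(s_2\wedge s_3),$$
$$w_{j+1}\leftarrow w_{j+1}\vee\phi,\qquad w_l\leftarrow w_l\wedge\neg\phi\quad(l>j+1).$$

If $w_j$ is Boolean before the stage, then $\phi=0$ and the stage refines the word.

If $w_j$ is $\bot$ after the stage, then no two samples have the same Boolean value. At most one sample is $\bot$, so one is $0$ and another is $1$. Hence $\phi=1$, and the letters after $w_j$ become $10\cdots0$. Later stages leave this Boolean suffix unchanged and do not touch $w_1,\ldots,w_j$. Applying this observation to the first $\bot$ of the output shows that the output is legal.

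Finally, suppose that the prefix of length $l$ is legal before stage $j$. If $j>l$, the prefix is untouched. If $j\le l$ and $w_j$ is Boolean, it is refined. If $j\le l$ and $w_j=\bot$, then the rest of the prefix is empty or is $10\cdots0$, and the stage preserves these letters whatever $\phi$ is. In all cases the prefix is refined and stays legal. ■

**Lemma 4** *Let $f$ map $k\le3$ registers to one register, and let it be given by a Boolean circuit. One can construct in polynomial time a ternary circuit that maps words $w^1,\ldots,w^k$ to a word $w$, where $w$ is always legal. If the inputs are legal and $E=f(\mathrm{pos}(w^1)\times\cdots\times\mathrm{pos}(w^k))$, then:*

1. *If $E$ is tight, $\mathrm{pos}(w)\subseteq E$.*
2. *If $E$ is contained in four consecutive integers, every element of $\mathrm{pos}(w)$ is within $3$ of an element of $E$.*

**Proof:** Apply Lemma 2 to $f$ written in Gray code, and pass the result through Lemma 3. The output is legal.

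Let $r=0$ in Part 1 and $r=2$ in Part 2. In both cases $E_r=\{\lfloor e/2^r\rfloor:e\in E\}$ is tight. By (G2), the codes of the elements of $E_r$ are the completions of a legal word $q$ of length $m-r$. The inputs contain at most three $\bot$'s. So by (G1) and Lemma 2, the first $m-r$ letters of the intermediate word refine $q$, and hence form a legal word. By Lemma 3, the first $m-r$ letters of $w$ also refine $q$. Thus $\lfloor c/2^r\rfloor\in E_r$ for every $c\in\mathrm{pos}(w)$, which gives both parts. ■

For a ternary circuit with equally many inputs and outputs, a **run** is a sequence $y^0,\ldots,y^\tau$ in which each $y^{t+1}$ refines the output of some execution on $y^t$. The conclusions of Lemma 4 are preserved when $w$ is refined.

Each update in Algorithm 1 reads at most three registers and is computable in polynomial time. Let $C_I$ be the circuit that performs all of these updates using Lemma 4.

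**Lemma 5** *If $y^0,\ldots,y^\tau$ is a run of $C_I$, $\tau\ge3B+1$, and $y^\tau$ is Boolean, then Algorithm 2 applied to $y^\tau$ returns a solution of $I$.*

**Proof:** Let $t_0=\tau-3B\ge1$, and call the times $t_0,\ldots,\tau$ the *window*. All registers are legal in the window. Let $P_v(t)$ be the set of positions of counter $v$ at time $t$, and write $P_v(\tau)=\{c_v\}$. Let $z^*\le B-1$ be the least good integer, which exists by Fact 1. Assume that $\alpha$ is not a solution. We show that some searcher ends at $z^*$.

*Counters are slow.* If $c=\min P_v(t)$, the set $E$ for the next update lies in $[c-1,c+2]$. By Part 2 of Lemma 4, $P_v(t+1)\subseteq[c-4,c+5]$. The minimum therefore moves by at most $5$ per step. So throughout the window, every element of $P_v(t)$ is within $15B+1$ of $c_v$. Since $M/4=16B$ and $B\ge4$, all positions of a counter $u$ in the window satisfy these bounds:

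- They are below $M/4$ if $c_u=0$.
- They are at least $3M/4$ if $c_u=M-1$.
- They are at least $M/4$ if $c_u\ge M/2$.
- They are below $3M/4$ if $c_u<M/2$.

*Some counter is driven.* Say that $v$ is *driven up* if $c_v\ne M-1$ and its direction is up at every time in the window, for every choice of positions of its inputs. Define *driven down* symmetrically, with $c_v\ne0$. Consider a gate that $\alpha$ violates.

1. A NOR gate has both inputs $0$ and its output is not $1$. Then the output is driven up.
2. A NOR gate has an input $1$ and its output is not $0$. Then the output is driven down.
3. A PURIFY gate has input $1$ (or $0$), and an output differs from it. Then that output is driven up (or down).
4. A PURIFY gate with input $u$ has both outputs $\bot$. If $c_u\ge M/2$, the first output is driven up. Otherwise, the second is driven down.

So some node $v$ is driven, in a direction $\delta\in\{+1,-1\}$.

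*A driven counter keeps time.* Choose $c\in[0,M-2]$ with $P_v(t_0)\subseteq\{c,c+1\}$, and put $e_t=c+\delta(t-t_0)$. A clipped shift maps tight sets to tight sets. By Part 1 of Lemma 4 and induction, $P_v(t)$ is contained in the result of clipping $\{e_t,e_t+1\}$ to $[0,M-1]$.

If $\delta=+1$, then $c_v\ne M-1$ forces $e_\tau\le M-2$. If $\delta=-1$, then $c_v\ne0$ forces $e_\tau\ge0$. In both cases the clipping has no effect, and
$$P_v(t)\subseteq\{e_t,e_t+1\}\qquad(t_0\le t\le\tau). \tag{3}$$

*It resets and releases a searcher.* Among the $2B$ times from $\tau-3B$ to $\tau-B-1$, there is a time $t_1$ with $e_{t_1}\equiv2Bj\pmod{4B}$ for some $j\in\{0,1\}$. Let $Z(t)$ be the set of positions of $z_{v,j}$. By Equation 3, every position in $P_v(t_1)$ causes a reset, so $Z(t_1+1)=\{0\}$. Whether or not the next update resets, its set $E$ lies in $\{0,\min(1,z^*)\}$. Hence $Z(t_1+2)$ lies in this set too.

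For $t_1+2\le t\le\tau-1$, the elements of $P_v(t)$ differ from $e_{t_1}$ by an amount in $[2,3B]$ or in $[-3B+1,-1]$. No such amount is $0$ or $1$ modulo $4B$, so no position causes a reset. On $[0,z^*]$, the update is then $z\mapsto\min(z+1,z^*)$. Part 1 of Lemma 4 gives, by induction,
$$Z(t_1+2+i)\subseteq\{\min(i,z^*),\ \min(i+1,z^*)\}\qquad(0\le i\le\tau-t_1-2).$$
Since $\tau-t_1-2\ge B-1\ge z^*$, we conclude that $Z(\tau)=\{z^*\}$. ■

It remains to replace gates by comparisons. We **read** a number as $0$ if it is at most $0.1$, as $1$ if it is at least $0.9$, and as $\bot$ otherwise.

**Lemma 6** *Let $C$ be a ternary circuit with equally many inputs and outputs. One can construct in polynomial time a comparison network with $O(\mathrm{size}(C)\cdot\mathrm{depth}(C))$ nodes, including designated nodes in layer $0$, with the following property. For every trajectory $x^0,x^1,\ldots$ and every $t\ge1$, the readings of the designated nodes at times $t,t+D,t+2D,\ldots$ form a run of $C$.*

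**Proof:** We implement the gates as follows.

- **Constants.** Each layer has two nodes with $g^1=g^0$ and thresholds $1/2$ and $-1/2$. From time $1$ on, they read $0$ and $1$, respectively.
- **DIFF$(u,v)$.** Use sources $u,v$ and threshold $1/2$. If $u$ reads $1$ and $v$ reads $0$, then $\Delta\ge0.3$. If $u$ reads $0$ or $v$ reads $1$, then $\Delta\le-0.4$.
- **PURIFY$(u)$.** Use two nodes, both with sources $u$ and the constant $0$, and with thresholds $0.28$ and $0.62$. Let $h$ be the difference of the source values. If $u$ reads $1$, then $h\ge0.8$ and both outputs read $1$. If $u$ reads $0$, then $h\le0.1$ and both read $0$. In every case, either $h\ge0.44$ and the first reads $1$, or $h\le0.46$ and the second reads $0$.

Choose an even $D$ just above the depth of $C$. Put the inputs in layer $0$, and put each gate in the layer given by its depth. Carry wires forward with copy gates $\mathrm{DIFF}(\cdot,0)$. Identify the copies of the outputs in layer $D$ with the inputs; these are the designated nodes.

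Now read layer $l$ at time $t+l$, for $l=0,\ldots,D$. A copy refines its original, so each gate of $C$ sees refinements of its true inputs. Any rule triggered by the true inputs is also triggered by these refinements. The readings at the gates of $C$ therefore form an execution, and the designated nodes at time $t+D$ refine its output. ■

**Proof (of Lemma 1):** Apply Lemma 6 to $C_I$, and let $H_0=(3B+1)D+1$. Given a trajectory with $h\ge H_0$ steps, take $t=h-(3B+1)D\ge1$. This yields a run with $\tau=3B+1$ that ends at the designated coordinates of the final vector. Lemma 5 completes the proof. ■

## B Proof of Theorem 1

As in the stationary reductions of Daskalakis et al. (2023) and Hansen and Nie (2025), a node's value is an action probability, which the opponent observes through her rewards. We include a parameter $K\ge0$ for use in Corollary 2. Elsewhere, $K=0$.

Let $L$ be the least positive integer with $\gamma^L\le1/10$, and define
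$$\beta=\gamma^{L+K},\qquad\kappa=\frac{1-\gamma^L}{1-\gamma}.$$
Then $\gamma^{K+1}/10<\beta\le1/10$ and $\kappa\ge0.9/(1-\gamma)$, so
$$\gamma^K\epsilon_\gamma\le0.012\,\kappa\beta. \tag{4}$$

Given a comparison network, we build a binary game. Each node $g$ becomes a state, owned by Player 1 if its layer is even and by Player 2 otherwise. Choosing $a\in\{0,1\}$ at $g$ is the first of $L+K$ moves that lead to $g^a$. The remaining moves are forced.

- On each of the first $L$ moves, the opponent of the owner of $g$ receives $a$. The owner of $g$ receives $\beta$ if $a=1$ and $\beta(1+\theta_g)$ if $a=0$.
- The last $K$ moves pay nothing. They start from $K$ states that are shared by all routes into $g^a$.

All rewards lie in $[0,1]$. For a Markov policy $\pi$, write $x^t_g=\pi_t(g)(1)$.

**Lemma 7** *If $\pi$ is $\gamma^K\epsilon_\gamma$-stable at time $t$, then $x^{t+L+K}\to x^t$ is a step of the network.*

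**Proof:** At the nodes, all values lie between $0$ and $\kappa/(1-\beta)\le2\kappa$. At a node that she owns, player $i$ therefore has value at most $2\beta\kappa+\beta\cdot2\kappa=4\beta\kappa$. If she does not own a node $u$, then she owns both of its sources. So at every time $t'$,
$$0\le V_i^{t'}(u)-\kappa x_u^{t'}\le4\beta^2\kappa.$$
Let $i$ own $g$. Applying this estimate to $g^1$ and $g^0$ gives
$$Q_i^t(g,1)-Q_i^t(g,0)=\kappa\beta\left(\Delta_g(x^{t+L+K})+e\right),\qquad|e|\le4\beta^2\le0.04.$$
If $\Delta_g\ge0.16$, action $1$ is better by at least $0.12\kappa\beta$. Equations 1 and 4 then give $(1-x_g^t)\cdot0.12\kappa\beta\le0.012\kappa\beta$, so $x_g^t\ge0.9$. The case $\Delta_g\le-0.16$ is symmetric. ■

**Proof (of Theorem 1):** Use the network of Lemma 1, and let $H=H_0(L+K)$. By Lemma 7,
$$x^H\to x^{H-(L+K)}\to\cdots\to x^0$$
is a trajectory with $H_0$ steps. An opening $\sigma$ has $\sigma(g)=1$ whenever $x_g^0\ge0.9$, and $\sigma(g)=0$ whenever $x_g^0\le0.1$. Replacing $x^0$ by the $0/1$ vector $(\sigma(g))_g$ therefore preserves Equation 2. Lemma 1 now recovers a solution of $I$ from $\sigma$. ■

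**Proof (of Corollary 1):** Run the algorithm on the game of Theorem 1, up to the polynomial time bound. Decode the most likely actions of each emitted stage, and test the result against $I$. One of these stages begins an $\epsilon_\gamma$-equilibrium, so one of the tests succeeds. ■

**Proof (of Corollary 2):** Use the construction with parameter $K$. Any two histories that reach a node $g$ at time $t$ agree on their last $\min(t,K)$ states and actions. Nodes are the only states with a choice, so every policy with recall $K$ is a Markov policy in this game. Lemma 7 and the proof of Theorem 1 apply as written. ■

**Proof (of Corollary 3):** Let $\Gamma$ be the game of Theorem 1 for the discount factor $\gamma/2$. Let $\Gamma'$ have the same rewards and discount factor $\gamma$. Each transition of $\Gamma'$ follows $\Gamma$ with probability $1/2$, and otherwise jumps to a uniformly random state.

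Fix a Markov policy, and let $\bar V_i^t$ be the average over states of its values in $\Gamma'$. At time $t$, the values and Q values in $\Gamma'$ exceed those in $\Gamma$ by $\sum_{j\ge1}(\gamma/2)^j\bar V_i^{t+j}$. This amount does not depend on the state or the action, so the two games have the same $0$-equilibria.

In $\Gamma'$, every state has positive probability at every time. A profitable one-step deviation would therefore raise the deviator's payoff at time $0$. So every Markov Nash equilibrium of $\Gamma'$ is a $0$-equilibrium of $\Gamma$, and Theorem 1 applies. ■

## C Proof of Theorem 2

**Proof (of Theorem 2):** For the network of Lemma 1, define
$$F_g(x)=\min\left(1,\ \max\left(0,\ \tfrac12+\Delta_g(x)/0.32\right)\right).$$
The Lipschitz constant is at most $2/0.32<7$. We have $F_g(x)=1$ when $\Delta_g(x)\ge0.16$, and $F_g(x)=0$ when $\Delta_g(x)\le-0.16$. So every noisy orbit is a trajectory.

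Suppose that $\|y-F(x^{H_0})\|<1/2$, and round $y$ to a nearest $0/1$ vector $\hat y$. Then $\hat y$ agrees with $F(x^{H_0})$ wherever the latter is $0$ or $1$. Hence $x^{H_0}\to\hat y$ is a step, and Lemma 1 applies. The last claim follows because every point of the global attractor has the form $F^{H_0+1}(x^0)$. ■

**Proof (of Corollary 4):** A problem in PPAD reduces to Pure-Circuit, and Theorem 2 supplies the map and the decoder. Conversely, finding an exact rational fixed point of a map given by such a circuit is in PPAD (Etessami & Yannakakis, 2010). The constant sequence at a fixed point is a noisy orbit, so the fixed point decodes to a solution. ■

## D Proof of Theorem 3

**Proof (of Part 1):** Let $\eta=(1-\gamma)\epsilon_\gamma$. There are $2^{O(|S|)}$ value functions whose entries are multiples of $\eta$ in $[0,1/(1-\gamma)]$. Map this set to itself by performing one step of value iteration, with a fixed deterministic tie-breaking rule, and rounding down. After as many iterations as the set has elements, we are on a cycle. This computation takes polynomial space.

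Play the greedy policies along the cycle in reverse order. The true values of this cyclic policy exceed the rounded ones by an amount between $0$ and $\eta/(1-\gamma)$. Each action is optimal for the rounded continuation values, so it loses at most $\gamma\eta/(1-\gamma)\le\epsilon_\gamma$. ■

For the other two parts, let $C$ be a Boolean circuit with equally many inputs and outputs. Write it with constants and DIFF gates, apply Lemma 6, and form the game of Appendix B. In a deterministic $\epsilon_\gamma$-equilibrium, let $y^t$ be the Boolean vector of actions at the designated nodes at time $t$. Lemmas 6 and 7 give
$$y^t=C(y^{t+DL})\qquad\text{for all }t\ge0. \tag{5}$$

**Proof (of Part 2):** Let $C$ be a carry-save counter with bits $b_0,\ldots,b_{p-1}$ and carries $r_1,\ldots,r_{p-1}$. With $r_0=1$, it computes
$$b_i'=b_i\oplus r_i,\qquad r_{i+1}'=b_i\wedge r_i,$$
and it discards $r'_p$. This circuit has size $O(p)$ and constant depth, so the game has $O(p)$ states.

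Since $b_i+r_i=b_i'+2r_{i+1}'$, each application of $C$ adds $1$, modulo $2^p$, to
$$\sum_{i=0}^{p-1}2^ib_i+\sum_{i=1}^{p-1}2^ir_i.$$
If the equilibrium is cyclic of length $k$, then Equation 5 gives $y^0=C^k(y^{kDL})=C^k(y^0)$. Hence $2^p$ divides $k$. ■

**Proof (of Part 3):** Take a polynomial-space machine and an input. For some polynomial $p$, the machine halts in fewer than $2^p$ steps and then stays in its halting configuration. Let $C$ act on a timer modulo $2^p$, a machine configuration, and an answer bit. It always increments the timer.

- If the timer is $0$, it records in the answer bit whether the configuration is accepting, and it resets the configuration to the initial one.
- Otherwise, it keeps the answer bit and advances the configuration by one step, acting arbitrarily on malformed configurations.

From any starting state, two resets occur within $2^{p+1}$ applications of $C$. From the second reset on, the answer bit is correct. By Equation 5, $y^0$ lies in the image of $C^{2^{p+1}}$. The action at a single state at time $0$ therefore tells whether the machine accepts. ■
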